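\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{\bf The Price of Scattered Arrivals in Robust\\ Contention Resolution without Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In contention resolution, $n$ nodes arrive at a shared channel and each must send alone in some slot, while an adversary jams up to $d$ slots. Suppose there is neither collision detection nor a global clock. If all nodes arrive together, $O(n+d)$ slots suffice. For unrestricted arrivals, the best high-probability bound that is linear in $d$ is $\Theta(n\log n+d)$. We ask which feature of the arrivals accounts for the logarithmic factor. The answer is the Shannon entropy $H$ of the batch sizes, where a batch is the set of nodes arriving in one slot.

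We give one algorithm, which is told nothing about $n$, $d$ or the arrivals, that uses $O(n+nH+d)$ active slots and $O(\log^2(n+d))$ transmissions per node, with high probability in $n+d$, against an adaptive adversary. The time bound is optimal for every multiset of batch sizes, among algorithms that serve a lone node in $O(d)$ slots with high probability in $d$: whenever $d\ge n$, an oblivious adversary who chooses when each batch arrives can force $\Omega(n+nH+d)$ active slots. In the same sense, the optimal time for $b$ batches is $\Theta(n\log(2b)+d)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Requests for a shared resource often come in bursts. A group of sensors may be triggered by the same event, and a group of clients may reconnect after the same outage. The resource serves one request at a time, simultaneous attempts spoil each other, and nobody is there to form a queue. \emph{Contention resolution} is the problem of serving every request under these conditions.

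We use the model of Jiang and Zheng~\cite{jz}. There is one channel, and time is divided into slots. Anonymous nodes run the same algorithm with private random bits, and they have no global clock. In every slot, each node in the system decides whether to send. The slot is a \emph{success} if exactly one node sends and the slot is not jammed, and the sender then leaves. There is no collision detection, so all that a node learns about a slot is whether it was a success.

\bigskip\noindent\textbf{Performance metrics.} A node is \emph{active} from the slot of its arrival to the slot of its success, and a slot is active if some node is. The \emph{time} of an execution is its number of active slots. Its \emph{energy} is the largest number of transmissions made by one node; listening is free. Both are measured against the number $n$ of nodes and the number $d$ of slots that may be jammed. We are interested in the strongest form of \emph{robustness}, in which the time is linear in $d$.

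\bigskip\noindent\textbf{Existing results.} Bender, Kopelowitz, Kuszmaul and Pettie~\cite{bkkp} achieved time $O(n)$ for adversarial arrivals on an unjammed channel, and showed that this high-probability guarantee cannot be extended to $O(n+d)$ under jamming. Chen, Jiang and Zheng~\cite{cjz} determined the trade-off between the two terms. When the dependence on $d$ is linear, the optimal time is $\Theta(n\log n+d)$. Jiang and Zheng~\cite{jz} attained this time with energy $O(\log^2n+\log^2d)$, and proved that this energy is optimal in the worst case. For the \emph{static} case, in which all nodes arrive in one slot, they gave a different algorithm with the same energy and time $O(n+d)$.

A single batch is therefore easier than scattered arrivals. These results do not say what happens between the two extremes. Even for two batches, the best stated bound that we know of is the general one. This raises a natural question: how scattered must the arrivals be before they cost anything, and how fast does the cost then grow?

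\bigskip\noindent\textbf{Contribution and new results.} We determine the cost for every collection of batch sizes, and show that one algorithm attains it for all of them.

The adversary, Eve, fixes integers $n,d\ge1$, which the nodes do not know. She injects exactly $n$ nodes and jams at most $d$ slots. An \emph{adaptive} Eve makes her decisions for a slot after seeing everything the nodes did in earlier slots. An \emph{oblivious} Eve makes all her decisions in advance.

\begin{definition}[\textbf{Entropy and Scatter}]\label{def:entropy}
A \emph{batch} is the nonempty set of nodes injected in one slot. The \emph{profile} of an execution is the multiset $\{n_1,\dots,n_b\}$ of its batch sizes, and its \emph{entropy} is
\[H=\sum_{i=1}^b\frac{n_i}{n}\ln\frac{n}{n_i}.\]
For a nonempty set $G$ of nodes, let $\spn(G)$ be the difference between its last and first arrival slots. The \emph{scatter} of the execution is
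\[\Delta=\min_{\mathcal G}\sum_{G\in\mathcal G}\Big(|G|\ln\frac{n}{|G|}+\spn(G)\Big),\]
where $\mathcal G$ ranges over the partitions of the nodes into groups.
\end{definition}

We have $0\le H\le\ln b\le\ln n$. The partition into batches shows that $\Delta\le nH$. Scatter is a version of entropy that tolerates imperfect timing, since a burst spread over several slots may still be counted as one group.

\begin{definition}[\textbf{Robust Algorithm}]\label{def:robust}
Let $K$ be a positive integer. An algorithm is \emph{$K$-robust} if, for every $d\ge1$ and every fixed set of at most $d$ jammed slots, a node that is alone in the system succeeds within its first $Kd$ slots with probability at least $1-1/d$.
\end{definition}

Every algorithm with time $f(n)+O(d)$ with probability at least $1-1/(n+d)$ is $K$-robust for some $K$, whatever the function $f$. Our two main results are as follows.

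\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
For every constant $\beta\ge1$ there are an algorithm and a constant $C$ with the following property. For all $n,d\ge1$ and every adaptive adversary, with probability at least $1-(n+d)^{-\beta}$, the number of active slots is at most
\[C(n+\Delta+d)\le C(n+nH+d),\]
and every node sends at most $C\ln^2(n+d)$ times. Here $\Delta$ and $H$ refer to the arrivals that actually occur.
\end{theorem}

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
For every $K$ there is an $\varepsilon>0$ with the following property. Take any $K$-robust algorithm, any profile with $n$ nodes and entropy $H$, and any integer $d\ge ne^{-H/10}$. Some oblivious adversary realizes this profile, jams at most $d$ slots, and forces at least $\varepsilon(n+nH+d)$ active slots with probability at least $1-1/n$.
\end{theorem}

In Theorem~\ref{thm:lower}, Eve chooses the arrival slots of the batches, and hence their order. The condition on $d$ always holds when $d\ge n$. In particular, if an algorithm has a high-probability time bound of the form $F(\text{profile})+O(d)$ with $F\ge n$, then $F=\Omega(n+nH)$ on every profile.

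A profile of $b$ batches, each of size at most $\lceil n/b\rceil$, has $H\ge\ln(b/2)$. The two theorems therefore give the following.

\begin{corollary}\label{cor:batches}
Let $1\le b\le n$. If the nodes arrive in at most $b$ distinct slots, the algorithm of Theorem~\ref{thm:upper} takes time $O(n\log(2b)+d)$ with high probability in $n+d$. For $d\ge n$ and every fixed $K$, each $K$-robust algorithm needs time $\Omega(n\log(2b)+d)$ on some such instance.
\end{corollary}

The cases $b=1$ and $b=n$ recover both upper bounds of~\cite{jz}, including the energy bounds, with a single algorithm. In between, any constant number of batches takes linear time, and $\log n$ equal batches take $\Theta(n\log\log n+d)$. The time is also $O(n+d)$ for one large batch together with $n/\log n$ arbitrary further arrivals, and for arrivals confined to a constant number of windows of length $O(n)$. The energy matches the worst-case lower bound of~\cite{jz}; we do not claim that it is optimal for each profile.

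\bigskip\noindent\textbf{Additional related work.} With collision detection, constant throughput under jamming is possible for all arrival patterns~\cite{bfgy,cjp,bfgky}, so our question does not arise. Cai et al.~\cite{cai} study unjammed channels on which a node learns only of its own success. They use a global clock to cycle through common multipliers of the usual backoff probability. Our algorithm also uses multipliers, but derives them from the successes that a node hears.

Entropy appears in the work of Gilbert, Newport, Vaidya and Weaver~\cite{gnvw} in a different role. They bound the time to the first success of a single batch in terms of the entropy of a predicted distribution of its size. The form of our result is closer to the entropy bound for sorting a multiset~\cite{ms}, where the multiplicities are given and the arrangement is worst-case. The mathematical source of the entropy in our bound is the argument of Stein and N.~J.~Weiss~\cite{sw} for adding weak-$L^1$ estimates. Other ideas that we borrow are credited where they are introduced.

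\bigskip\noindent\textbf{Paper outline.} Section~\ref{sec:overview} explains the ideas informally and collects three standard tools. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:future} lists open questions.

\section{Technical Overview}\label{sec:overview}

\textbf{Contention.} The \emph{contention} of a slot is the sum of the sending probabilities of the active nodes. We use the following familiar estimates (compare~\cite{bkkp,jz}). The three lemmas of this section are proved in the appendix.

\begin{lemma}\label{lem:contention}
Suppose nodes send independently with probabilities $p_i$, and let $p=\sum_ip_i$. The probability that exactly one node sends is at most $pe^{1-p}$. If every $p_i\le1/2$, then node $i$ is the only sender with probability at least $p_i4^{-p}$.
\end{lemma}

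\noindent\textbf{Exponential backoff and entropy.} In exponential backoff, a node of age $x$ sends with probability $1/x$. Over $T$ slots, $n$ such nodes generate total contention about $n\ln T$, however they arrive. But a batch of size $n_i$ spends $n_i\ln n_i$ of its share during its first $n_i$ slots. We can afford to write these slots off, as there are only $n$ of them in all. The contention that remains is
\[\sum_in_i\ln(T/n_i)=nH+n\ln(T/n).\]
Hence, once $T$ is a large multiple of $n+nH$, exponential backoff has small contention in most slots.

\bigskip\noindent\textbf{Overview of the algorithm.} The main difficulty is that this contention may be too small. A node that multiplies its probability by $c\ln x$ finishes quickly, provided the contention stays constant. When the multiplier $1$ is too small and the multiplier $c\ln x$ is too large, the nodes have to find one in between. They must do so although their ages differ, although jamming looks like congestion, and without exceeding the probability $O(\ln x/x)$ that the energy bound allows.

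We split the range at $y=\sqrt{\ln x}$. Multipliers above $y$ need no search. If the contention is constant at multiplier $y$, then a node survives to age $x$ with probability $e^{-\Omega(y)}$. This is smaller than any power of $1/\ln x$, so the survivors can use the multiplier $c\ln x$. Below $y$, each node maintains a multiplier $\lambda$ and tests it by also sending with multiplier $\lambda y$. Since $\lambda y\le\ln x$, the test fits within the energy budget.

\bigskip\noindent\textbf{Lower bounds.} The lower bounds of~\cite{bkkp,cjz,jz} use random jamming to show that a robust node must send often while it hears nothing. Randomly timed arrivals then congest the channel~\cite{bkkp}. We follow this plan, but a bound on the total number of transmissions is not enough when there are few batches, because the transmissions might be concentrated on a few ages. We show that a node sends with probability $\Omega(\ln x/x)$ at a constant fraction of the ages $x$ on every scale. A batch of size $n_i$ is useful to Eve on $\Theta(\ln(n/n_i))$ scales, and summing over the batches gives $nH$.

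\bigskip\noindent\textbf{Concentration and covering inequalities.} We need a consequence of Azuma's inequality and the one-sided Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:azuma}
Let $(\mathcal F_s)$ be a filtration. For $1\le s\le T$, let $Z_s\in[0,T^{1/3}]$ be $\mathcal F_{s+1}$-measurable, and let $z_s=\E[Z_s\mid\mathcal F_s]$. With probability at least $1-2T^2\exp(-T^{2/15}/2)$, every interval $I\subseteq[1,T]$ satisfies $|\sum_{s\in I}(Z_s-z_s)|\le T^{0.9}$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $B$ be a set of slots in $[1,N]$. Call $s\in[1,N]$ \emph{safe from $B$} if $|B\cap(s-r,s]|\le r/2$ for all integers $1\le r\le s$. At most $2|B|$ slots are not safe from $B$.
\end{lemma}

\section{The General Scenario}\label{sec:alg}

As in~\cite{bkkp,cjz,jz}, a success serves as a common reference point for everyone who hears it. A new node sends with probability $c\ln x/x$ until it hears a success. From then on it works in rounds of five slots, and every success starts a new round.

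The first three slots of a round use the fixed multipliers $1$, $y$ and $cy^2$. The fourth uses $\lambda$, and the fifth is the test. A success in the fifth slot is evidence that $\lambda$ can be raised. This use of a more aggressive slot goes back to~\cite{bkkp} and to the static algorithm of~\cite{jz}. In our version, each such success gives the node a \emph{token}, which raises $\lambda$ by one and expires after $e^y$ slots. With this lifetime, tokens accumulate when the fourth slot is underused and run out when it is overused.

\subsection{Algorithm Description}

Given $\beta\ge1$, define
\[\kappa=\frac1{3(\beta+2)},\qquad c=\frac{160}{\kappa},\qquad h(x)=\frac{c\ln x}{x},\]
and fix an integer $x_0\ge40$ with $h(x_0)\le1/2$. Each node has a \emph{counter}, which equals $x_0$ in its first slot and grows by one per slot.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\underline{\emph{Algorithm for each node, run until the node succeeds:}}

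\smallskip
\textbf{Phase I:} In each slot, send with probability $h(x)$, where $x$ is the counter. After hearing a success, start Phase II in the next slot, with no tokens.

\smallskip
\textbf{Phase II:} Repeat the following round.
\begin{enumerate}[nosep]
\item Let $x$ be the counter and $k$ the number of live tokens in the first slot of the round. Set $y=\sqrt{\ln x}$ and $\lambda=\min\{1+k,\,y\}$.
\item In the five slots of the round, send with probabilities
\[\frac1x,\qquad\frac yx,\qquad\frac{cy^2}x,\qquad\frac\lambda x,\qquad\frac{\lambda y}x\]
respectively. End the round as soon as a success is heard.
\item If the fifth slot is a success, take a token. It is live for the next $\lfloor e^y\rfloor$ slots.
\end{enumerate}
}}

\subsection{Algorithm Analysis}

Deleting the inactive slots has no effect on the nodes and does not increase any span. We therefore number the active slots $1,2,\dots,S$. Divide them into rounds, starting from slot~1, where a round ends after five slots or with a success. These are exactly the rounds used by the nodes in Phase~II. Nodes leave or change phase only at the end of a round. A success in the fifth slot of a round is a \emph{test success}.

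Fix a sufficiently large integer $T\ge n$. We study the first $N=\min\{S,T\}$ slots and the rounds that begin in them. Let $\mathcal G$ be a partition attaining $\Delta$, and put
\[L=\ln T,\qquad Y=\sqrt L,\qquad \Phi_T=n+d+\sum_{G\in\mathcal G}\Big(|G|\ln\frac T{|G|}+\spn(G)\Big)=n+d+\Delta+n\ln\frac Tn.\]
We say that there are \emph{few} slots or rounds of some kind if their number is $O(\Phi_T)+o(T)$. Asymptotic notation refers to $T\to\infty$ and depends only on $\beta$. Our goal is to show that $[1,N]$ consists of few slots. \emph{Every lemma in this subsection is asserted with probability $1-O(T^{-\beta-1})$.}

Let $\mathcal F_s$ contain everything that happens before the nodes make their random choices for slot $s$, including Eve's decisions for that slot. We apply Lemma~\ref{lem:azuma} to this filtration a constant number of times, with $Z_s=0$ for $s>N$. The partition $\mathcal G$ depends on the whole execution, but it never enters the definition of any $Z_s$.

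For a given round, $x_u,y_u,k_u,\lambda_u$ denote the values of node $u$ in its first slot. Throughout the round, $u$ sends with probability at most $h(x_u)\le1/2$.

\begin{definition}
A round is \emph{clean} if it has five slots, all in $[1,N]$, and none of them is jammed or contains an arrival. Given a property of the state at the start of a round, a \emph{$j$-trial} for it is a slot $s\le N$ that is the $j$-th slot of a round with this property, such that none of the first $j$ slots of the round is jammed or contains an arrival.
\end{definition}

At most $2n+d+1$ rounds are not clean. Each clean round with a given property contains a $j$-trial for it, and $\mathcal F_s$ determines whether $s$ is a trial. We count trials by attaching rewards $Z_s\in[0,T^{1/3}]$ to them. If $z_s=\Omega(1)$ at every trial, then Lemma~\ref{lem:azuma} shows that, simultaneously for all intervals $I$,
\begin{equation}\label{eq:trials}
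\text{number of trials in }I=O\Big(\sum_{s\in I}Z_s+T^{0.9}\Big).
\end{equation}
Rewards are zero wherever we do not specify them.

\bigskip\noindent\textbf{Rounds disturbed by recent arrivals.} Let $\delta=1/(10c)$. A round is \emph{calm} if $\sum_u1/x_u\le\delta$, where the sum is over the nodes active in its first slot. The following lemma is the Stein--Weiss argument in our setting.

\begin{lemma}\label{lem:calm}
Few rounds are not calm.
\end{lemma}

\begin{proof}
Let $a_G$ and $a'_G$ be the first and last arrival slots of a group $G\in\mathcal G$. Discard the slots in $[a_G,a'_G+|G|)$ for every $G$. This removes at most $\Phi_T$ slots. Before slot $a_G$, the group contributes nothing to $\sum_u1/x_u$. In a slot $s\ge a'_G+|G|$, it contributes at most $|G|/(s-a'_G+1)$. Its total contribution to the remaining slots is therefore at most
\[\sum_{j=|G|+1}^T\frac{|G|}j\le|G|\ln\frac T{|G|}.\]
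Hence the sum exceeds $\delta$ in at most $\Phi_T/\delta$ of the remaining slots.
\end{proof}

At the start of a round, call an active node \emph{fresh} if it is in Phase~I. Call a node in Phase~II \emph{young} if $x_u<\sqrt T$, and \emph{old} otherwise. Let
\[\varphi=\sum_{u\text{ fresh}}h(x_u),\qquad\psi=\sum_{u\text{ young}}h(x_u).\]
A round is \emph{tame} if it is calm, $\varphi\le1$ and $\psi\le1$.

\begin{lemma}\label{lem:tame}
Few rounds are not tame.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:calm}, it suffices to count the clean calm rounds that are not tame.

First consider a $1$-trial for the property ``calm and $\varphi>1$''. Suppose there are $m$ fresh nodes, and let $\sigma\le\delta$ be the sum of $1/x_u$ over them. The function $z\ln(1/z)$ is concave, so
\[\varphi\le c\sigma\ln\frac m\sigma\le c\delta\ln\frac m\delta=\frac1{10}\ln(10cm).\]
The contention lies between $1$ and $\varphi+\delta$. By Lemma~\ref{lem:contention}, the trial is a success with probability at least $4^{-\varphi-\delta}=\Omega(m^{-1/3})$. Give such a success the reward $m^{1/3}\le T^{1/3}$. It ends Phase~I for all $m$ fresh nodes, so the rewards sum to at most $n$. By~\eqref{eq:trials}, there are few such trials.

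Next consider a $1$-trial for ``calm, $\varphi\le1$ and $\psi>1$''. The contention is at most $2$, and the young nodes contribute at least $\psi/(cL)>1/(cL)$ to it. So some young node succeeds with probability at least $1/(16cL)$. Give this event the reward $L$.

Call a group \emph{large} if $|G|\ge T^{0.95}$. There are at most $T^{0.05}$ large groups. Discard the slots in $[a_G,a'_G+\sqrt T]$ for each of them, which removes few slots and leaves at most $T^{0.05}+1$ intervals. In a trial that lies in these intervals, no node of a large group is young. Let $n'$ be the number of nodes outside the large groups. Each of them contributes at least $0.05L$ to $\Phi_T$, so the rewards in the remaining intervals sum to at most $Ln'\le20\Phi_T$. Applying~\eqref{eq:trials} to each interval bounds the number of remaining trials by $O(\Phi_T+T^{0.95})$.
\end{proof}

\noindent\textbf{Rounds with large contention.} In any trial of a tame round, the fresh and young nodes together contribute at most $2$ to the contention. We now turn to the old nodes. Their contributions to the second and fourth slots are
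\[\mu=\sum_{u\text{ old}}\frac{y_u}{x_u},\qquad\nu=\sum_{u\text{ old}}\frac{\lambda_u}{x_u}.\]
The next two lemmas show that, in most tame rounds with $\mu>1$, the tokens keep $\nu$ between two constants.

Put $W=e^{2Y}=T^{o(1)}$. Every counter is at most $T+x_0$, so always $y_u\le2Y$, and no token lives for more than $W$ slots. Suppose $u$ is old at the start of a round. Since $T$ is large, $u$ was active during the preceding $W+5$ slots, with counter at least $\sqrt{x_u}$. If $u$ ran a Phase~II round that began in those slots, its parameter $y'_u$ in that round therefore satisfied
\begin{equation}\label{eq:y}
y'_u\ge y_u/\sqrt2\ge Y/2.
\end{equation}

\begin{lemma}\label{lem:under}
There are $o(T)$ clean tame rounds with $\mu>1$ and $\nu<1/10$.
\end{lemma}

\begin{proof}
Consider a $5$-trial for ``tame, $\mu>1$ and $\nu<1/10$''. Its contention is at least $\mu>1$ and at most $2Y\nu+2\le Y/5+2$. It is thus a success with probability at least $4^{-Y/5-2}\ge e^{-0.3Y}/16$. Give such a success the reward $e^{0.3Y}$.

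Let $w=\lfloor e^{Y/2}\rfloor$. We claim that any $w$ consecutive slots contain at most $2Y+1$ successful trials. Consider the round of the last one. Since $\nu<\mu$, some old node $u$ has $\lambda_u<y_u$, which means $1+k_u<y_u\le2Y$. Each earlier successful trial among the $w$ slots was a test success heard by $u$. For all of them except possibly the first, $u$ was in Phase~II and took a token. By~\eqref{eq:y}, these tokens live for at least $w$ slots, so they are counted in $k_u$. There are therefore at most $k_u+2\le2Y+1$ successful trials, as claimed.

The rewards thus sum to at most $e^{0.3Y}(2Y+1)(T/w+1)=o(T)$, and~\eqref{eq:trials} completes the proof.
\end{proof}

\begin{lemma}\label{lem:over}
There are $o(T)$ calm rounds with $\nu>20$.
\end{lemma}

\begin{proof}
Consider such a round, with first slot $s$, and let $U$ be the set of old nodes with $k_u\ge1$. The other old nodes have $\lambda_u=1$ and contribute at most $\delta$ to $\nu$. Hence $\sum_{u\in U}\lambda_u/x_u>19$.

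Let $s'$ be the last test success before $s$. It exists and satisfies $s-s'\le W$, because some token is live in slot $s$. Each $u\in U$ took a token no later than $s'$, so it was in Phase~II during the round of $s'$. Use primes for its values in that round. Every token that is live in slot $s$, other than the one from $s'$, was already live at the start of that round. Therefore $1+k'_u\ge k_u\ge(1+k_u)/2$. Together with~\eqref{eq:y}, this gives $\lambda'_u\ge\lambda_u/2$. Since $x'_u\le x_u$, the contention of slot $s'$ was at least
\[\sum_{u\in U}\frac{\lambda'_uy'_u}{x'_u}\ge\frac Y4\sum_{u\in U}\frac{\lambda_u}{x_u}>4Y.\]

Let $Z_j=W$ if slot $j$ is a success with contention at least $4Y$. By what we have just shown, the number of rounds in question is at most $\sum_jZ_j$. Lemma~\ref{lem:contention} gives $z_j\le W\cdot4Ye^{1-4Y}\le e^{-Y}$. By Lemma~\ref{lem:azuma}, $\sum_jZ_j\le Te^{-Y}+T^{0.9}=o(T)$.
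\end{proof}

Call a round \emph{light} if it is clean and tame and has $\mu\le1$.

\begin{lemma}\label{lem:light}
Few rounds are not light.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:tame}, \ref{lem:under} and~\ref{lem:over}, it remains to count the clean tame rounds with $1/10\le\nu\le20$. A $4$-trial for ``tame and $1/10\le\nu\le20$'' has contention between $1/10$ and $22$, so it is a success with constant probability. Give each such success the reward $1$. There are at most $n$ successes, and~\eqref{eq:trials} applies.
\end{proof}

\noindent\textbf{Rounds with small contention.} We finish by showing that nodes cannot survive many light rounds. Label the nodes $1,\dots,n$ in order of injection. Let $q_u(s)$ be the probability, given $\mathcal F_s$, that $u$ succeeds in slot $s$; it is zero if $u$ is not active. Define
\[\Lambda_u(s)=\sum_{j\le s}q_u(j),\qquad\Lambda_u=\Lambda_u(T),\qquad V=\sum_{u=1}^ne^{\kappa\Lambda_u}.\]
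The quantity $\Lambda_u$ measures the total opportunity that $u$ has had to succeed.

\begin{lemma}\label{lem:hazard}
$V\le2n+T^{0.9}$.
\end{lemma}

\begin{proof}
Fix $u$. Let $M_s=e^{\Lambda_u(s)}$ if $u$ has not succeeded by the end of slot $s$, and $M_s=0$ otherwise. Since $e^q(1-q)\le1$, this is a nonnegative supermartingale with $M_0=1$. Let $a=(\beta+2)L-1$, and suppose $\Lambda_u>a+1$. The first slot $s$ with $\Lambda_u(s)>a$ has $\Lambda_u(s)\le a+1<\Lambda_u$. So $u$ is still active after $s$, and $M_s>e^a$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-a}$. A union bound over the $n\le T$ nodes shows that, with probability at least $1-eT^{-\beta-1}$, every node has $e^{\kappa\Lambda_u}\le T^{1/3}$.

Now let $Z_s=\min\{e^{\kappa\Lambda_u(s)},T^{1/3}\}$ if node $u$ succeeds in slot $s$. Each node succeeds at most once, so $\sum_sZ_s\le V$. On the event above the truncation has no effect, and
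\[\sum_sz_s=\sum_u\sum_sq_u(s)e^{\kappa\Lambda_u(s)}\ge\sum_u\int_0^{\Lambda_u}e^{\kappa t}\,dt=\frac{V-n}\kappa.\]
Lemma~\ref{lem:azuma} gives $(V-n)/\kappa\le V+T^{0.9}$. The claim follows because $\kappa\le1/2$.
\end{proof}

\begin{lemma}\label{lem:safe}
Let $g$ be a positive non-increasing function on $[x_0,\infty)$, and let $\mathcal R$ be a set of clean rounds. Suppose each round in $\mathcal R$ has a slot $j$ in which every active node $u$ has $q_u(j)\ge g(x)$, where $x$ is its counter in slot $j$. Let $B$ consist of the slots in $[1,N]$ outside the rounds of $\mathcal R$. If $u$ is active with counter $x\ge2x_0$ in a slot that is safe from $B$, then $\Lambda_u\ge xg(x)/40$.
\end{lemma}

\begin{proof}
The node is active in the $r=x-x_0+1\ge x/2$ slots ending with the safe slot. At least half of these slots belong to rounds of $\mathcal R$. At most two rounds overlap the interval partially, so it contains at least $r/10-2\ge x/40$ complete rounds of $\mathcal R$. Each of them adds at least $g(x)$ to $\Lambda_u$.
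\end{proof}

\begin{lemma}\label{lem:few}
$N=O(\Phi_T)+o(T)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:safe} twice.

First let $\mathcal R$ be the set of light rounds. By Lemmas~\ref{lem:light} and~\ref{lem:cover}, few slots are unsafe. The second slot of a light round has contention at most $3$. In it, a node whose counter is $x$ sends with probability at least $\sqrt{\ln x}/x$, in either phase. By Lemma~\ref{lem:contention}, we may take $g(x)=\sqrt{\ln x}/(64x)$. It follows that whenever $u$ is active in a safe slot, its counter is at most
\[X_u=\max\big\{2x_0,\ \exp\big((2560\Lambda_u)^2\big)\big\}.\]
The sum of $h$ over the counter values of $u$ in safe slots is thus at most
\[\sum_{x_0\le x\le X_u}h(x)\le c\ln^2X_u=O(1+\Lambda_u^4)=O(e^{\kappa\Lambda_u}).\]
Summing over $u$, only $O(V)$ rounds begin in a safe slot and have $\sum_uh(x_u)>1$. Call a round \emph{quiet} if it is clean and $\sum_uh(x_u)\le1$. By Lemma~\ref{lem:hazard}, few rounds are not quiet.

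Now let $\mathcal R$ be the set of quiet rounds. Again few slots are unsafe. The third slot of a quiet round has contention at most $1$, and a node whose counter is $x$ sends in it with probability at least $h(x)$. So we may take $g=h/4$. If $u$ is active in a safe slot with counter $x\ge2x_0$, then $\Lambda_u\ge(c/160)\ln x=(\ln x)/\kappa$, that is, $x\le e^{\kappa\Lambda_u}$. Hence $u$ is active in at most $2x_0+e^{\kappa\Lambda_u}$ safe slots. Every slot in $[1,N]$ has an active node, so there are at most $2x_0n+V$ safe slots, which is few.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Phi=n+\Delta+d$. By Lemma~\ref{lem:few}, there are constants $C_1$ and $T_0$ such that, for every integer $T\ge\max\{n,T_0\}$, with probability $1-O(T^{-\beta-1})$,
\[\min\{S,T\}\le C_1\Big(\Phi+n\ln\frac Tn\Big)+\frac T4\le(C_1+C_1^2)\Phi+\frac T2.\]
The second inequality uses $C_1n\ln(T/n)\le C_1\sqrt{nT}\le C_1^2n+T/4$. Thus, for any constant $C_2\ge\max\{T_0,2(C_1+C_1^2)\}$, the event $S\ge T>C_2\Phi$ has probability $O(T^{-\beta-1})$.

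If $S>2C_2\Phi$, this event occurs for some power of two $T>C_2(n+d)$. Summing over these $T$, and taking $C_2$ large enough, gives $\Pr[S>2C_2\Phi]\le(n+d)^{-\beta}/2$.

It remains to bound the energy. Since $\Delta\le n\ln n$, the event $S\le2C_2\Phi$ implies that no node is active for more than $4C_2(n+d)^2$ slots. In a slot where its counter is $x$, a node sends with probability at most $h(x-4)\le2h(x)$. Its number of transmissions in its first $4C_2(n+d)^2$ slots is therefore stochastically dominated by a sum $X$ of independent indicators with $\E X=O(\ln^2(n+d))$. The Chernoff bound $\Pr[X\ge a]\le2^{-a}$ holds for $a\ge6\E X$. For a large constant $C$, it shows that the node sends more than $C\ln^2(n+d)$ times in these slots with probability at most $(n+d)^{-\beta-2}$. A union bound over the nodes completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix a $K$-robust algorithm. The random bits of a node determine the slots in which it would send if it never heard a success, including one of its own. Call this its \emph{silent schedule}, and let $p_j$ be the probability that the schedule contains the node's $j$-th slot. Different nodes have independent schedules. We assume nothing about the dependence between slots within one schedule. Every node follows its silent schedule up to the first success of the execution.

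Put
\[R=5K,\qquad\alpha=\frac1{2R\ln R},\qquad A=\Big\{j\ge1:\ p_j\ge\frac{\alpha\ln j}j\Big\}.\]
The key lemma says that $A$ is dense on every scale.

\begin{lemma}\label{lem:dense}
For all real $m\ge R$ and $M>0$,
\[\sum_{j\in A,\ m\le j\le M}\frac1j\ \ge\ 2\alpha\ln\frac Mm-1.\]
\end{lemma}

\begin{proof}
Let $q=R^k$ for an integer $k\ge1$, and consider a lone node arriving in slot~1. Let $Q$ consist of $q$ slots of $(q,Rq]$ with the largest values of $p_j$, and let $Q'=(q,Rq]\setminus Q$. Jam the slots of $[1,q]\cup Q$, and jam each slot of $Q'$ independently with probability $1/R$.

The number $J$ of jammed slots in $Q'$ is binomial with mean at most $q$. Hence $\Pr[J>3q]\le\E[3^J]/27^q\le(e^2/27)^q\le e^{-q}$. When $J\le3q$, at most $5q$ slots are jammed. By Definition~\ref{def:robust} with $d=5q$, the node fails to succeed within $Rq$ slots with probability at most $1/(5q)+e^{-q}\le1/q$.

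Let $X$ be the number of slots of $Q'$ in the silent schedule. The node fails exactly when all of them are jammed. By Jensen's inequality,
\[1/q\ge\E[R^{-X}]\ge R^{-\E X}.\]
So $\sum_{j\in Q'}p_j=\E X\ge\ln q/\ln R$, and some slot of $Q'$ has $p_j\ge\ln q/(Rq\ln R)$. By the choice of $Q$, every $j\in Q$ then satisfies
\[p_j\ge\frac{2\alpha\ln q}q\ge\frac{\alpha\ln j}j,\]
where we used $q<j\le q^2$. Thus $Q\subseteq A$, and the interval $(R^k,R^{k+1}]$ contributes at least $1/R$ to the sum of $1/j$ over $A$. At least $\log_R(M/m)-2$ of these intervals lie in $[m,M]$, and $(\log_R(M/m)-2)/R\ge2\alpha\ln(M/m)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H_0$ be a sufficiently large constant depending only on $K$. Eve can always force $\max\{n,d\}$ active slots, by injecting the batches in slots $1,\dots,b$ and jamming the first $d$ slots. This suffices if $H\le H_0$ or $d\ge nH$. In the remaining case it is enough to force $\Omega(nH)$ active slots. Note that $n\ge e^H\ge e^{H_0}$ is then large.

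Let the profile be $\{n_1,\dots,n_b\}$, and put
\[\theta=e^{-H/8},\qquad M=\theta n,\qquad m_i=\frac{\max\{n_i,\sqrt n\}}\theta,\qquad t=\Big\lfloor\frac{\alpha^2nH}{64}\Big\rfloor.\]
Then $M\ge1$, $m_i\ge R$ and $t\ge2n$. Choose distinct arrival slots $a_1,\dots,a_b\in[1,t]$ uniformly at random. For an integer $j$, let $w_i(j)=n_i/j$ if $j\in A\cap[m_i,M]$, and $w_i(j)=0$ otherwise. Thus $0\le w_i(j)\le\theta$. Define
\[f(s)=\sum_{i=1}^bw_i(s-a_i+1).\]

We first show that $f(s)$ is large in most slots. Fix $s\in(M,t]$. As $a_i$ ranges over $[1,t]$, the value $s-a_i+1$ covers every integer in $[1,M]$. Also $\ln(M/m_i)\ge\frac12\ln(n/n_i)-H/4$, so $\sum_in_i\ln(M/m_i)\ge nH/4$. By Lemma~\ref{lem:dense},
\[\bar f:=\E f(s)\ge\frac1t\sum_in_i\Big(2\alpha\ln\frac M{m_i}-1\Big)\ge\frac nt\Big(\frac{\alpha H}2-1\Big)\ge\frac{\alpha nH}{4t}\ge\frac{16}\alpha.\]
For $i\ne i'$, the pair $(a_i,a_{i'})$ takes any given value with probability at most $1/(t(t-1))$. So the expected product of two distinct summands of $f(s)$ is at most $t/(t-1)$ times the product of their expectations. The expected squares of the summands add up to at most $\theta\bar f$. Hence $\operatorname{Var}f(s)\le\theta\bar f+\bar f^{\,2}/(t-1)$, and Chebyshev's inequality gives
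\[\Pr[f(s)<8/\alpha]\le\frac{4\theta}{\bar f}+\frac4{t-1}\le\theta+\frac8t.\]

We can therefore fix the arrival slots so that at most $\theta t+8$ slots $s\in(M,t]$ have $f(s)<8/\alpha$. Eve jams these slots and all slots in $[1,M]$. This adversary is oblivious, and the number of slots she jams is at most
\[\theta n+\theta t+8\le(H+9)\theta n\le ne^{-H/10}\le d.\]

Now let $s\le t$ be unjammed. Whenever $w_i(j)>0$, we have $j\in A$ and $j\ge\sqrt n$, and hence $n_ip_j\ge\frac\alpha2w_i(j)\ln n$. The expected number of silent schedules containing slot $s$ is thus at least $\frac\alpha2f(s)\ln n\ge4\ln n$. By Lemma~\ref{lem:contention}, exactly one schedule contains $s$ with probability at most $4en^{-4}\ln n$. The first success of the execution can only occur in an unjammed slot that lies in exactly one silent schedule. Since $t\le n\ln n$, a union bound shows that, with probability at least $1-1/n$, there is no success in $[1,t]$.

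Finally, at most $n$ slots are jammed. Some slot $s\le n+1$ therefore has $f(s)>0$, so a node has arrived by then. If there is no success in $[1,t]$, at least $t-n\ge t/2\ge\alpha^2nH/256$ slots are active.
\end{proof}

The main part of this proof bounds the time to the first success. The theorem therefore remains true if successful messages may carry arbitrary control information. The algorithm of Section~\ref{sec:alg} uses none.

\section{Future Work}\label{sec:future}

\underline{\emph{Prescribed order of the batches.}} The upper bound holds for every order, while the lower bound lets Eve choose the order. This makes no difference for batches of equal size. We do not know whether $\Omega(nH)$ can be forced for every given sequence of unequal sizes.

\smallskip\underline{\emph{Small jamming budgets.}} Theorem~\ref{thm:lower} needs $d\ge ne^{-H/10}$. Some jamming is necessary: if every batch is a single node and no slot is jammed, an algorithm that sends on arrival takes $n$ slots. What is the least budget with which Eve can force time $\Omega(nH)$ on a given profile?

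\smallskip\underline{\emph{Weaker robustness.}} Chen, Jiang and Zheng~\cite{cjz} show that the worst-case time per node falls when each jammed slot may cost more than a constant number of slots. It would be interesting to find the version of their trade-off that holds for each profile.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:contention}]
Node $i$ is the only sender with probability $p_i\prod_{j\ne i}(1-p_j)$. Since $1-z\le e^{-z}$, this is at most $p_ie^{1-p}$, and summing over $i$ gives the first claim. The second follows from $1-z\ge4^{-z}$ for $0\le z\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:azuma}]
The variables $Z_s-z_s$ are martingale differences of absolute value at most $T^{1/3}$. By Azuma's inequality, a given interval violates the bound with probability at most $2\exp(-T^{1.8}/(2T^{5/3}))$. There are at most $T^2$ intervals.
\end{proof}

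\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Take the last unsafe slot $s$ and an interval $(s-r,s]$ of which more than half lies in $B$. Repeat with the slots up to $s-r$. The resulting intervals are disjoint and cover all unsafe slots, and their total length is at most $2|B|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bfgky} M.~A. Bender, J.~T. Fineman, S.~Gilbert, J.~Kuszmaul and M.~Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. In \emph{PODC}, 2024. arXiv:2302.07751.

\bibitem{bfgy} M.~A. Bender, J.~T. Fineman, S.~Gilbert and M.~Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. In \emph{SODA}, 2016. arXiv:1402.5207.

\bibitem{bkkp} M.~A. Bender, T.~Kopelowitz, W.~Kuszmaul and S.~Pettie. Contention resolution without collision detection. In \emph{STOC}, 2020. arXiv:2004.08039.

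\bibitem{cai} Z.~Cai, K.~Chen, S.~Du, T.~Kopelowitz, S.~Pettie and B.~Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.

\bibitem{cjp} Y.-J. Chang, W.~Jin and S.~Pettie. Simple contention resolution via multiplicative weight updates. In \emph{SOSA}, 2019.

\bibitem{cjz} H.~Chen, Y.~Jiang and C.~Zheng. Tight trade-off in contention resolution without collision detection. In \emph{PODC}, 2021. arXiv:2102.09716.

\bibitem{gnvw} S.~Gilbert, C.~Newport, N.~Vaidya and A.~Weaver. Contention resolution with predictions. In \emph{PODC}, 2021. arXiv:2105.12706.

\bibitem{jz} Y.~Jiang and C.~Zheng. Robust and optimal contention resolution without collision detection. arXiv:2111.06650, 2021.

\bibitem{ms} I.~Munro and P.~M. Spira. Sorting and searching in multisets. \emph{SIAM Journal on Computing}, 5(1):1--8, 1976.

\bibitem{sw} E.~M. Stein and N.~J. Weiss. On the convergence of Poisson integrals. \emph{Transactions of the American Mathematical Society}, 140:35--54, 1969.

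\end{thebibliography}

\end{document}
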